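# Near-Optimal Spatial Filtering with Corrupted Electrodes in Every Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust versions of Common Spatial Patterns (CSP), such as beta divergence CSP, protect the filters by giving less weight to bad trials. With many electrodes, however, hardly any trial is free of artifacts. We study $N$ trials of $n$ samples on $D$ electrodes, where an adversary may overwrite each electrode in a fraction $p\ge 1/N$ of the trials. One bad electrode per trial can defeat every method that is equivariant under linear remixing of the electrodes. In contrast, we give a polynomial-time algorithm that tolerates a small constant fraction of bad electrodes in every trial. For Gaussian trials with independent samples, $n\ge D$ and $N\le e^D$, it estimates the class covariances with relative spectral error
$$O\Big(\sqrt{D/n}\,\big(N^{-1/2}+p\sqrt{\log(1/p)}\big)\Big),$$
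and the CSP subspace with this error divided by the eigengap. We assume that any small constant fraction of the electrodes can be interpolated from the others up to a constant multiple of the noise floor. The condition number may be arbitrarily large. The rate is minimax optimal up to the factor $\sqrt{\log(1/p)}$. For $n<D$ and bounded condition number, an inefficient estimator attains the same rate.

## 1 Introduction

A motor imagery Brain-Computer Interface relies on spatial filters learned from a short calibration recording, usually with Common Spatial Patterns (CSP) [2]. A single artifact can dominate these filters. Samek, Blythe, Müller and Kawanabe [1] showed that CSP maximizes a symmetric Kullback-Leibler divergence. They made it more robust by maximizing a sum of trial-wise beta divergences instead, which limits the influence of a trial with a large artifact.

The artifacts examined in [1] have a finer structure than this remedy uses. The simulation there corrupts each pair of an electrode and a trial independently, and the case study concerns one electrode in one trial. If such pairs are hit with probability $p$, a trial is clean with probability $(1-p)^D$. Once $p$ is well above $1/D$, there are hardly any clean trials to favour. Practitioners therefore repair individual electrodes within trials [3]. We ask how accurately filters can be learned in this situation, and whether the best accuracy can be reached efficiently.

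Several lines of work come close. Robust covariance estimation [4, 5] and learning from untrusted batches [6, 7] require most observations or batches to be entirely clean. The cellwise model [8, 9] drops this requirement, but has no trial structure. Its guarantees include entrywise bounds [10], which lose a factor $D$ when converted to the spectral norm, and spectral bounds for sub-Gaussian outliers independent of the signal [11]. Corrupted rows and columns of a single random matrix have been treated in [12, 13, 14], where the goal is a scalar parameter or a planted low-rank signal.

In this work we determine the minimax rate for Gaussian trials up to a factor $\sqrt{\log(1/p)}$. For $n\ge D$, small $p$ and an interpolation condition on the covariance, we attain it in polynomial time (Theorems 3 and 4). To our knowledge, neither the rate nor such an algorithm was known for this model. The main idea is to replace each trial covariance by two matrix-valued *envelopes* that obey a data processing inequality. Compared with deleting a bad electrode, keeping it can only raise both envelopes. Artifacts therefore cannot cancel in their sum, and an upper bound on the sum certifies each of them.

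Section 2 sets up the model and explains why equivariant methods fail. Section 3 presents the algorithm, Section 4 states upper and lower bounds, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Electrode-Wise Contamination Framework for CSP

Given class covariances $\Sigma_1,\Sigma_2\succ0$, CSP solves $\Sigma_1w=\lambda\Sigma_2w$ and sorts the solutions by decreasing $\max\{\lambda,1/\lambda\}$. By [1, Theorem 1], the first $d$ filters $W$ maximize the symmetric Kullback-Leibler divergence
$$\mathcal L(V)=\tfrac12\sum_{m=1}^d\big(\lambda_m(V)+\lambda_m(V)^{-1}-2\big)$$
over $V\in\mathbb R^{D\times d}$ of rank $d$. Here $\lambda_m(V)$ are the generalized eigenvalues of $(V^\top\Sigma_1V,V^\top\Sigma_2V)$.

We write $\|x\|_\Sigma^2=x^\top\Sigma x$ for vectors and $|E|_\Sigma=\|\Sigma^{-1/2}E\Sigma^{-1/2}\|$ for the relative spectral norm of a symmetric matrix. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
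$$D\ge2,\qquad 1/N\le p\le 1,\qquad \ell=\log(e/p).$$

### 2.1 Contamination Model

Consider one class, with clean trials $X_1,\dots,X_N\in\mathbb R^{D\times n}$. The observed trials $Y_i$ are a **$p$-contamination** if $Y_i$ agrees with $X_i$ outside a set of rows $B_i\subseteq[D]$, and each electrode belongs to at most $pN$ of the sets $B_i$. The sets are unknown. Both the sets and the new values may depend on all clean data. The model includes the corruption of $pN$ entire trials, and it also allows about $pD$ bad electrodes in every trial.

The clean and observed trial covariances are
$$S_i=X_iX_i^\top/n,\qquad A_i=Y_iY_i^\top/n.$$
They agree outside the rows and columns in $B_i$. We call the trials **Gaussian** if all columns of all $X_i$ are independent $\mathcal N(0,\Sigma)$ vectors.

A method is **equivariant** if, for every invertible $T$, replacing each trial $Y$ of both classes by $TY$ replaces its leading filter $\hat w$ by a multiple of $T^{-\top}\hat w$. For randomized methods this is required in distribution. Examples are CSP, CSP with the minimum covariance determinant estimator, and the maximizers of the divergence objectives in [1] (without the trace normalization used in the experiments there).

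**Theorem 1**: Fix any $n$, $N$ and any equivariant method. There are Gaussian classes with covariance eigenvalues in $[\frac12,6]$, and a contamination of one electrode per trial of class 1, for which $\hat w$ is at least $40^\circ$ away from the leading CSP filter with probability at least $\frac12$. Each electrode is corrupted in at most $\lceil N/D\rceil$ trials.

**Proof**: See appendix.

This is a counterpart of the known conflict between equivariance and cellwise robustness [8, 9]. It shows that long trials do not resolve the conflict, so a solution must make use of the electrode coordinates.

### 2.2 Interpolable Covariances

Relative error in the covariances is what controls the filters.

**Lemma 1**: Suppose $|\hat\Sigma_1-\Sigma_1|_{\Sigma_1}\le\varepsilon$ and $|\hat\Sigma_2-\Sigma_2|_{\Sigma_2}\le\varepsilon$, with $\varepsilon\le\frac14$. Let $\hat W$ be the first $d<D$ CSP filters of the estimates. Then
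$$\sqrt{\mathcal L(\hat W)}\ge\sqrt{\mathcal L(W)}-C\varepsilon\sqrt{\mathcal L(W)+d}.$$
For the sorted CSP eigenvalues put $\nu_m=\lambda_m/(1+\lambda_m)$ and $g=|\nu_d-\frac12|-|\nu_{d+1}-\frac12|$. If $g>0$, the largest principal angle between the spans of $\hat W$ and $W$, in the inner product $\Sigma_1+\Sigma_2$, has sine at most $C\varepsilon/g$.

**Proof**: See appendix.

Small relative error requires an assumption on $\Sigma$. For example, take $\Sigma_t=I-(1-t)\mathbf 1\mathbf 1^\top/D$ and set one electrode per trial to zero. As $t\to0$, the observations under $\Sigma_t$ and $\Sigma_{4t}$ become indistinguishable. The missing electrode cannot be reconstructed to the accuracy of the weakest direction.

We therefore measure interpolation error against the noise floor. For Gaussian data, the conditional covariance of the electrodes in $U$ given the others is $((\Sigma^{-1})_{UU})^{-1}$. For $\kappa\ge1$, call $\Sigma$ **$\kappa$-interpolable** if this matrix is at most $\kappa\lambda_{\min}(\Sigma)I$ whenever $|U|\le D/\kappa$. Equivalently,
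$$b^\top\Sigma^{-1}b\ge\kappa^{-1}\|\Sigma^{-1}\|\,\|b\|^2\quad\text{for all $b$ with at most $D/\kappa$ nonzero entries.}\tag{1}$$

Every covariance with condition number at most $\kappa$ qualifies. So do arbitrarily strong sources with spatially spread patterns. Let $\Sigma=\Psi+JJ^\top$ with $I\preceq\Psi\preceq\kappa_0I$, and let $\Pi$ project onto $\operatorname{range}(J)^\perp$. Then $\Pi/\kappa_0\preceq\Sigma^{-1}\preceq I$. If $\|\Pi b\|^2\ge\gamma\|b\|^2$ for all $b$ with at most $\gamma D$ nonzero entries, (1) holds with $\kappa=\kappa_0/\gamma$, whatever the size of $J$. By Kashin's theorem [15], a random range of dimension $\lfloor D/2\rfloor$ has this property with high probability, for an absolute $\gamma>0$.

## 3 Envelope CSP

Efficient robust estimators usually certify an average by checking a second moment [5]. Here a bad electrode changes a column of $A_i$ as well as a row. It can thereby lower the second moment of the good rows and conceal its own contribution. Envelopes rule out this cancellation.

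### 3.1 Trial-Wise Envelopes

Fix a reference matrix $\Gamma\succ0$ and a scale $z>0$. A *mask* is a set $U\subseteq[D]$ of deleted electrodes. It is *admissible* for a symmetric matrix $A$ if
$$|x^\top(A-\Gamma)x|\le\tfrac z2\|x\|_\Gamma^2\quad\text{whenever }x_U=0.$$
For admissible $U$ and $\sigma=\pm1$, define the symmetric matrix $\Phi^\sigma(A,\Gamma,U)$ by
$$v^\top\Phi^\sigma(A,\Gamma,U)v=\max_{x:\,x_U=0}\Big\{\sigma\,x^\top(A-\Gamma)x-z\|x-v\|_\Gamma^2\Big\}.\tag{2}$$
Up to sign this is a Moreau envelope. The objective is strictly concave, and $|\Phi^\sigma|_\Gamma\le z$. For $\Gamma=I$, $U=\emptyset$ and $R=A-I$,
$$\Phi^\sigma=z^2(zI-\sigma R)^{-1}-zI=\sigma R+R^2/z+\cdots.$$
Thus each envelope measures the residual $R$, while their sum measures its dispersion.

Enlarging $U$ preserves admissibility and can only decrease the maximum in (2). Moreover, the maximum does not involve deleted rows or columns. If $A$ and $S$ agree outside the rows and columns in $B$, then for both signs
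$$\Phi^\sigma(A,\Gamma,U)\succeq\Phi^\sigma(A,\Gamma,U\cup B)=\Phi^\sigma(S,\Gamma,U\cup B).\tag{3}$$

A *mask system* is a finite list of rounds, each assigning one mask to every trial. We write $\langle\cdot\rangle$ for the average over trials and rounds. The *load* of the system is $\max_j\langle\mathbf 1\{j\in U\}\rangle$. Set
$$k=4\kappa,\qquad q=65k^2p.$$
The clean trials are **$\delta$-stable** at $(\Gamma,z)$, with target $\Sigma$ and offsets $m_+,m_-\in\mathbb R$, if $|S_i-\Gamma|_\Gamma\le z/4$ for all $i$ and
$$\big|\langle\Phi^\sigma(S_i,\Gamma,U)\rangle-m_\sigma\Gamma-\sigma(\Sigma-\Gamma)\big|_\Gamma\le\delta\tag{4}$$
for both signs and every mask system of load at most $q$.

### 3.2 Envelope CSP Algorithm

We seek a mask system of small load that makes $\langle\Phi^++\Phi^-\rangle$ small in every direction. Directions are weighted by a matrix $P\succeq0$, and deleting electrode $j$ has a price $\pi_j$. Put
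$$\varphi_A(U)=\operatorname{tr}\Big(P\,\Gamma^{-1/2}(\Phi^++\Phi^-)(A,\Gamma,U)\,\Gamma^{-1/2}\Big),\qquad\pi(U)=\sum_{j\in U}\pi_j.$$
Below, $E_+$ is the positive part of a symmetric matrix $E$, and $\oplus$ is the block diagonal sum.

---

**Algorithm 1** One update of Envelope CSP

**function** MASK$(A,P,\pi)$

1. Set $U=\emptyset$ and give every electrode charge zero.
2. While $U$ is not admissible, take $x\neq0$ with $x_U=0$ maximizing $|x^\top(A-\Gamma)x|/\|x\|_\Gamma^2$. Raise the charge of each electrode $j$ at rate $x_j^2$ until some $j$ with $x_j\ne0$ has charge $\pi_j$. Add that $j$ to $U$.
3. Set $U_0=U$.
4. While possible, add some $j\notin U$ that lowers $\varphi_A$ by more than $6k\pi_j$, or remove some $j\in U\setminus U_0$ whose removal raises $\varphi_A$ by less than $3k\pi_j$.
5. Return whichever of $U$ and $[D]$ has the smaller value of $\varphi_A+\pi$.

**function** UPDATE$(A_1,\dots,A_N;\Gamma,z,m_\pm,\delta)$

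6. Set $E=0\in\mathbb R^{2D\times2D}$. Repeat steps 7–9 for $\tau=\lceil98D/p^2\rceil$ rounds.
7. Write $E_+/\operatorname{tr}E_+=P\oplus\operatorname{diag}(\mu)$, using $I/(2D)$ if $E_+=0$. Set $\pi_j=z(\mu_j+2/D)$.
8. Set $U_i=$ MASK$(A_i,P,\pi)$ for each trial. Let $f_j$ be the fraction of trials with $j\in U_i$, and let
$$F=\frac1N\sum_i\Gamma^{-1/2}(\Phi^++\Phi^-)(A_i,\Gamma,U_i)\Gamma^{-1/2}-(m_++m_-+2\delta)I.$$
9. Add $L=(F\oplus z\operatorname{diag}(f))-63k^2pz\,I$ to $E$.
10. Return $\Gamma'=\Gamma+\langle\Phi^+(A_i,\Gamma,U)\rangle-m_+\Gamma$, averaging over all rounds.

---

Several ingredients are borrowed. Deleting coordinates on which an outlying eigenvector concentrates appears in [12, 13]. The charging rule comes from weighted vertex cover [16], step 4 is a forward-backward search [17], and the outer loop is Blackwell's approachability strategy [18].

**Lemma 2**: Let $\Gamma$ be $k$-interpolable and $|S-\Gamma|_\Gamma\le z/4$. Let $A$ agree with $S$ outside the rows and columns in $B$. Suppose $\operatorname{tr}P\le1$, $\pi_j\ge2z/D$ and $\pi([D])\le3z$. Then MASK makes at most $2D$ moves and returns an admissible $U$ with
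$$\varphi_A(U)+\pi(U)\le\varphi_S(\emptyset)+21k^2\pi(B).$$

**Lemma 3**: Let $\Sigma$ be $\kappa$-interpolable, $\frac12\Sigma\preceq\Gamma\preceq2\Sigma$ and $q\le1$. Suppose the clean trials are $\delta$-stable, with $\delta\le z$ and $|m_\pm|\le z$. Then, under every $p$-contamination,
$$|\Gamma'-\Sigma|_\Gamma\le3\delta+qz.$$

**Proofs**: See appendix.

Envelope CSP applies UPDATE repeatedly to each class and runs ordinary CSP on the two results. The parameter schedules are given in the proofs of Theorems 2 and 3.

## 4 Theoretical Evaluation

The algorithm is given $p$, $\kappa$ and a number $\Lambda\ge2$ with $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$. The value of $\Lambda$ affects only the running time. We count arithmetic operations and symmetric eigendecompositions as exact.

### 4.1 Arbitrary Trials

The first guarantee has no distributional assumption. It allows temporal correlation and non-stationarity.

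**Theorem 2**: Suppose $\Sigma=\frac1N\sum_iS_i$ is $\kappa$-interpolable and $|S_i-\Sigma|_\Sigma\le\eta$ for all $i$, where $\eta>0$ is known. If $\kappa^3p(1+\eta^2)\le c$, then under every $p$-contamination Envelope CSP returns $\hat\Sigma$ with
$$|\hat\Sigma-\Sigma|_\Sigma\le C\eta\sqrt{\kappa^3p}.$$
The running time is polynomial in $N,n,D,\log\Lambda$ and $|\log\eta|$.

**Proof**: See appendix.

The order $\eta\sqrt p$ cannot be improved in this generality. Let $\eta\le\frac12$ and $n\ge D$, and let $1/p<D$ be an integer dividing $N$. Take $S_i=I+\frac\eta4(\mathbf e_1\mathbf e_{j(i)}^\top+\mathbf e_{j(i)}\mathbf e_1^\top)$, where $j(i)$ cycles through $1/p$ electrodes other than the first. The average is at distance $\eta\sqrt p/4$ from $I$, but overwriting electrode $j(i)$ can turn every $S_i$ into $I$.

### 4.2 Gaussian Trials

For Gaussian trials the dependence on $p$ becomes almost linear. This is our main result.

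**Theorem 3**: Let the trials be Gaussian with $\kappa$-interpolable covariance $\Sigma$. Suppose $n\ge D$, $1/p\le N\le e^D$ and $\kappa^3p\sqrt\ell\le c$. With probability at least $1-e^{-D}$, simultaneously for all $p$-contaminations, Envelope CSP returns $\hat\Sigma$ with
$$|\hat\Sigma-\Sigma|_\Sigma\le C\sqrt{\frac Dn}\left(\frac1{\sqrt N}+\kappa^3p\sqrt{\log\frac ep}\right).\tag{5}$$
The running time is polynomial in $N,n,D$ and $\log\Lambda$.

**Proof**: See appendix.

The first term in (5) is the error of the sample covariance on clean data. For bounded $\kappa$, the tolerated fraction $p$ depends neither on the dimension nor on the strength of the sources. The number of trials need not grow with $D$. Applying the theorem to both classes, Lemma 1 gives the corresponding guarantees for the filters.

### 4.3 Optimality

The lower bound holds already for one discriminative source in isotropic noise.

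**Theorem 4**: Consider Gaussian classes with $\Sigma_2=I$ and $\Sigma_1=I+ww^\top$, where $1\le\|w\|^2\le2$, so that $w$ is the leading CSP filter. For all $n$ and $N$, every estimator $\hat w$ satisfies
$$\sup\ \mathbb E\sin\angle(\hat w,w)\ge c\min\Big\{1,\sqrt{D/n}\,\big(N^{-1/2}+p\big)\Big\}.$$
The supremum is over $w$ and over possibly randomized $p$-contaminations. The same bound holds for the relative error of any estimator of $\Sigma_1$.

**Proof**: See appendix.

These classes are $3$-interpolable and have gap $g\ge\frac16$ for $d=1$. Thus, for bounded $\kappa$ and a constant gap, Theorem 3 is optimal up to $\sqrt\ell$ for the filters as well as for the covariances. The lower bound is also nearly attained for short trials.

**Theorem 5**: Let the trials be Gaussian with $n\le D$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. There is an estimator, for which we claim no running time bound, such that with probability at least $1-e^{-D}$, under every $p$-contamination,
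$$|\hat\Sigma-\Sigma|_\Sigma\le C\kappa^2\sqrt{D/n}\,\big(N^{-1/2}+p\sqrt\ell\big).$$

**Proof**: See appendix.

For $n\le D$, bounded condition number and enough trials, a small fixed error is therefore attainable with about $\sqrt{nD}$ bad electrodes per trial. This number is sharp up to constants and the factor $\sqrt\ell$.

## 5 Discussion

Downweighting whole trials treats an artifact on one electrode as the loss of all electrodes. For interpolable covariances and sufficiently long trials, this loss is avoidable. Equivariant methods can fail at one bad electrode per trial, whereas Envelope CSP tolerates a constant fraction and has nearly optimal error on Gaussian data.

The results are theoretical and concern the calibration data. We have not tested the algorithm on EEG, and the contamination level allowed by our constants is small. We do not claim that the powers of $\kappa$ are optimal. It remains open whether the factor $\sqrt{\log(1/p)}$ is necessary, and whether Theorem 5 can be attained in polynomial time for all $n<D$.

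## Appendix

We use the following standard facts [20, 21].

- **(F1)** The unit sphere of $\mathbb R^D$ has a $\frac14$-net of at most $9^D$ points. For symmetric $E$, $\|E\|\le2\max|v^\top Ev|$, with the maximum over the net.
- **(F2)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $tL$ with probability at most $2e^{-t^2/2}$.
- **(F3)** For $n\ge D$, the singular values of a standard Gaussian $D\times n$ matrix lie within $\sqrt D+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$.
- **(F4)** If $h:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $\|h(E)-h(E')\|_F\le L\|E-E'\|_F$ for symmetric $E,E'$.
- **(F5)** A perturbation of norm $\varepsilon$ moves the leading $d$-dimensional singular subspace of a matrix by an angle with sine at most $C\varepsilon/g$, where $g$ is the gap between singular values $d$ and $d+1$.

**Preliminaries**

Let $\Sigma$ be $\kappa$-interpolable. By (1), every $\Gamma$ with $\frac12\Sigma\preceq\Gamma\preceq2\Sigma$ is $4\kappa$-interpolable. For $\lambda\ge0$, the matrix $\Sigma+\lambda I$ is $\kappa$-interpolable, because
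$$(\Sigma+\lambda I)^{-1}\succeq\frac{\Sigma^{-1}}{1+\lambda\|\Sigma^{-1}\|}$$
and the two sides have the same norm.

Let $\operatorname{dist}_\Sigma(v,U)=\min_{x_U=0}\|x-v\|_\Sigma$. Its square equals $v_U^\top((\Sigma^{-1})_{UU})^{-1}v_U$ and is at most $\|v\|_\Sigma^2$. Treating $|U|\le D/\kappa$ and $|U|>D/\kappa$ separately gives
$$\operatorname{dist}_\Sigma(v,U)^2\le\kappa\lambda_{\min}(\Sigma)\|v_U\|^2+\kappa\frac{|U|}D\|v\|_\Sigma^2.\tag{6}$$
For a fixed $v$ and a mask system of load at most $q$, it follows that
$$\langle\operatorname{dist}_\Sigma(v,U)^2\rangle\le2\kappa q\|v\|_\Sigma^2.\tag{7}$$

*Whitening by $\Gamma$* means replacing a filter $x$ by $\Gamma^{1/2}x$ and a quadratic form $A$ by $\Gamma^{-1/2}A\Gamma^{-1/2}$. The constraint $x_U=0$ then becomes $(Hx)_U=0$, where $H=\lambda_{\min}(\Gamma)^{1/2}\Gamma^{-1/2}$ has norm one. Let $Q_U$ be the orthogonal projector onto this subspace, and let $R$ be the whitened form of $A-\Gamma$. The maximizer in (2) is $z(zI-\sigma Q_URQ_U)^{-1}Q_Uv$. Consequently, if $|A-\Gamma|_\Gamma\le\rho\le z/2$, the maximizer $x$ in the original coordinates satisfies
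$$\|x-v\|_\Gamma\le\frac{2\rho}z\|v\|_\Gamma+\operatorname{dist}_\Gamma(v,U).\tag{8}$$

The next lemma controls masks chosen after seeing the data.

**Lemma 4**: Let the families $(\chi_i(U))_{U\subseteq[D]}$, $i=1,\dots,N$, be independent, with $\mathbb Ee^{\chi_i(U)}\le e^{|U|}$. With probability at least $1-e^{-t}$, every mask system satisfies
$$\langle\chi_i(U)\rangle\le\ell\langle|U|\rangle+pD+t/N.$$

*Proof.* Let $M_i=\max_U(\chi_i(U)-\ell|U|)$. Since $e^{1-\ell}=p$, we have $\mathbb Ee^{M_i}\le\sum_Up^{|U|}\le e^{pD}$. By independence and Markov's inequality, $\sum_iM_i\le pDN+t$ with the stated probability. Apply this bound to each round. ∎

**Proof of Theorem 1**

In the first problem, let $\Sigma_1=I+\mathbf e_1\mathbf e_1^\top$ and $\Sigma_2=I$. The leading filter is $\mathbf e_1$. Let $j(i)$ cycle through the electrodes, and corrupt class 1 by
$$Y_i=X_i+t^{-1}\mathbf e_{j(i)}\xi_i^\top,$$
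where the $\xi_i\sim\mathcal N(0,I_n)$ are independent of each other and of the clean data. For $T=I+2t\,\mathbf e_2\mathbf 1^\top$ with $t>0$,
$$TY_i=(TX_i+2\mathbf e_2\xi_i^\top)+t^{-1}\mathbf e_{j(i)}\xi_i^\top.$$
The transformed data are therefore a contamination, on the same electrodes, of a second Gaussian problem. Its covariances are $T\Sigma_1T^\top+4\mathbf e_2\mathbf e_2^\top$ and $TT^\top$. As $t\to0$ they tend to $\operatorname{diag}(2,5,1,\dots,1)$ and $I$, so the leading filter tends to $\mathbf e_2$.

The output on the second problem is distributed as $T^{-\top}\hat w$, where $\hat w$ is the output on the first. Since $T\to I$, for small $t$ every $\hat w$ within $40^\circ$ of $\mathbf e_1$ has $T^{-\top}\hat w$ more than $40^\circ$ from the second problem's filter. The two failure probabilities thus sum to at least one. ∎

**Proof of Lemma 1**

By the Courant–Fischer principle, each $\lambda_m(V)$, listed in decreasing order, changes by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$ when the estimates are used. The number $\sqrt{2\mathcal L(V)}$ is the Euclidean norm of $(\lambda_m^{1/2}-\lambda_m^{-1/2})_m$. Each entry changes by at most $C\varepsilon(\lambda_m^{1/2}+\lambda_m^{-1/2})$. Hence the estimated objective satisfies
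$$\big|\hat{\mathcal L}(V)^{1/2}-\mathcal L(V)^{1/2}\big|\le C\varepsilon\sqrt{\mathcal L(W)+d}\quad\text{for all }V.$$
Apply this to $W$ and to $\hat W$, which maximizes $\hat{\mathcal L}$.

For the angle, whiten so that $\Sigma_1+\Sigma_2=I$. Then $W$ spans the leading singular subspace of $\Sigma_1-\frac12I$, with gap $g$. The matrix $K=\hat\Sigma_1+\hat\Sigma_2$ is within $\varepsilon$ of $I$, so $K^{-1/2}\hat\Sigma_1K^{-1/2}$ is within $C\varepsilon$ of $\Sigma_1$. Fact (F5) bounds the angle for $K^{1/2}\hat W$. Multiplication by $K^{-1/2}$ adds at most $C\varepsilon$. ∎

**Proof of Lemma 2**

*Termination.* Step 2 adds a new electrode in each move, and $[D]$ is admissible. Each move in step 4 lowers
$$\varphi_A(U)+\tfrac92k\,\pi(U\setminus U_0)$$
by at least $3kz/D$. Since $|\varphi_A|\le2z$, there are at most $D$ such moves, and
$$|U\setminus U_0|\le D/(2k).\tag{9}$$

*Expensive $B$.* Suppose $\pi(B)>z/(7k^2)$. Then $\varphi_A([D])=\varphi_S([D])\le\varphi_S(\emptyset)$ and $\pi([D])\le21k^2\pi(B)$, so step 5 proves the claim. From now on assume $\pi(B)\le z/(7k^2)$.

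*Step 2.* We show by induction that the total charge is at most $6k$ times the charge on $B$. No charge exceeds its price, and the electrodes in $U$ are fully charged. The induction hypothesis therefore gives $\pi(U)\le6k\pi(B)$. Hence $\pi(U\cup B)\le z/k$ and $|U\cup B|\le D/(2k)$.

Whiten by $\Gamma$ and normalize the selected filter $x$. It is a unit eigenvector of $M=Q_URQ_U$, with eigenvalue $\lambda$ satisfying $|\lambda|=\|M\|>z/2$. Put $y=x-Q_{U\cup B}x$. The filter $x-y$ uses no bad electrode, so
$$\frac z4\ge|(x-y)^\top M(x-y)|=\big|\lambda-2\lambda\|y\|^2+y^\top My\big|\ge|\lambda|(1-3\|y\|^2).$$
Thus $\|y\|^2\ge\frac16$. In the original coordinates, interpolability and $x_U=0$ give
$$\tfrac16\lambda_{\min}(\Gamma)\|x\|^2\le\tfrac16\|x\|_\Gamma^2\le\operatorname{dist}_\Gamma(x,U\cup B)^2\le k\lambda_{\min}(\Gamma)\|x_B\|^2.$$
At least a fraction $1/(6k)$ of the new charge falls on $B$, which completes the induction. Together with (9), we obtain $\pi(U_0)\le6k\pi(B)$ and $|U\cup B|\le D/k$ at the end of step 4.

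*Step 4.* Whiten again and put $\tilde R=Q_{U_0}RQ_{U_0}$, so that $\|\tilde R\|\le z/2$. For $b=(b^+,b^-)\in\mathbb R^{D\times2D}$, with rows $b_j$, define
$$h(b)=\sum_{\sigma=\pm}z^2\operatorname{tr}\Big[(P^{1/2}-Hb^\sigma)^\top(zI-\sigma\tilde R)^{-1}(P^{1/2}-Hb^\sigma)\Big]-2z\operatorname{tr}P.$$
Apply Lagrange duality to (2), with $v$ running over the columns of $P^{1/2}$. For every $U'\supseteq U_0$, this shows that $\varphi_A(U')$ is the minimum of $h$ over all $b$ whose rows vanish outside $U'$.

The quadratic part of $h$ is at most $2z\|b\|_F^2$. By (1), it is at least $\alpha\|b\|_F^2$, with $\alpha=2z/(3k)$, when $b$ has at most $D/k$ nonzero rows.

Let $b$ be the minimizer for the final $U$, and let $u_j$ be the rows of $\nabla h(b)$. They vanish on $U$. Since no further move is possible:

- For $j\notin U$, changing row $j$ can lower $h$ by at least $\|u_j\|^2/(8z)$. Hence $\|u_j\|^2\le48kz\pi_j$.
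- For $j\in U\setminus U_0$, setting row $j$ to zero raises $h$ by at most $2z\|b_j\|^2$. Hence $\alpha\|b_j\|^2\ge\pi_j$.

Let $b^*$ be the minimizer for $U_0\cup B$. The difference $b^*-b$ is supported on $U\cup B$, so
$$\begin{aligned}h(b^*)&\ge h(b)+\sum_j\Big(u_j\cdot(b_j^*-b_j)+\alpha\|b_j^*-b_j\|^2\Big)\\&\ge h(b)-\sum_{j\in B\setminus U}\frac{\|u_j\|^2}{4\alpha}+\sum_{j\in U\setminus(U_0\cup B)}\alpha\|b_j\|^2\\&\ge\varphi_A(U)-18k^2\pi(B)+\pi\big(U\setminus(U_0\cup B)\big).\end{aligned}$$
Finally, $h(b^*)=\varphi_S(U_0\cup B)\le\varphi_S(\emptyset)$ and $\pi(U_0\cup B)\le(6k+1)\pi(B)\le3k^2\pi(B)$. ∎

**Proof of Lemma 3**

The matrix $\Gamma$ is $k$-interpolable. Whiten by $\Gamma$, and let $\Delta$ be the whitened form of $\Sigma-\Gamma$. Adding (4) over both signs for the empty masks gives
$$\langle\varphi_{S_i}(\emptyset)\rangle\le(m_++m_-+2\delta)\operatorname{tr}P.$$
Also $\langle\pi(B_i)\rangle\le p\,\pi([D])\le3pz$. Lemma 2 now yields, in every round,
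$$\operatorname{tr}(PF)+z\sum_j\mu_jf_j\le63k^2pz.$$
This implies $\operatorname{tr}(E_+L)\le0$. Since $\|E_+\|_F$ is the distance from $E$ to the negative semidefinite cone,
$$\|(E+L)_+\|_F^2\le\|E_++L\|_F^2\le\|E_+\|_F^2+\|L\|_F^2.$$
We have $\|L\|\le7z$, so $\|L\|_F^2\le98Dz^2$. After $\tau$ rounds it follows that $E/\tau\preceq pzI$. The second block shows that the computed mask system has load at most $64k^2p$. The first block gives
$$\langle(\Phi^++\Phi^-)(A_i,\Gamma,U)\rangle\preceq(m_++m_-+2\delta+qz)I.\tag{10}$$

The masks $U\cup B_i$ have load at most $q$. By (3) and (4),
$$\langle\Phi^\sigma(A_i,\Gamma,U)\rangle\succeq(m_\sigma-\delta)I+\sigma\Delta.\tag{11}$$
Use (11) with $\sigma=+1$ for a lower bound. For an upper bound, subtract (11) with $\sigma=-1$ from (10). This gives
$$-\delta I\preceq\langle\Phi^+(A_i,\Gamma,U)\rangle-m_+I-\Delta\preceq(3\delta+qz)I.\qquad∎$$

**Proof of Theorem 2**

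*One update.* Suppose $\frac12\Sigma\preceq\Gamma\preceq2\Sigma$ and $|\Gamma-\Sigma|_\Sigma\le\varepsilon\le1$. Then $|S_i-\Gamma|_\Gamma\le\rho:=2(\eta+\varepsilon)$. Choose $z=\rho/\sqrt{kq}$, which is at least $4\rho$ when $c$ is small.

Let $\|v\|_\Gamma=1$ and $s=\|x-v\|_\Gamma$. The objective in (2) for $S_i$ differs from $\sigma v^\top(S_i-\Gamma)v-zs^2$ by at most $2\rho s+\rho s^2$. Maximizing over $s$ gives an upper bound, and taking the feasible $x$ nearest to $v$ gives a lower bound:
$$-\frac{\rho^2}z-3z\operatorname{dist}_\Gamma(v,U)^2\le v^\top\big(\Phi^\sigma(S_i,\Gamma,U)-\sigma(S_i-\Gamma)\big)v\le\frac{2\rho^2}z.$$
Average, and apply (7) to $\Gamma$. The trials are stable with $m_\pm=0$ and $\delta=8\rho\sqrt{kq}\le z$. Lemma 3 gives
$$|\Gamma'-\Sigma|_\Sigma\le\theta(\eta+\varepsilon),\qquad\theta:=100\sqrt{kq}=C\sqrt{\kappa^3p}.\tag{12}$$
For small $c$ we have $\theta(\eta+1)\le\frac14$.

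*Initialization.* We use a decreasing ridge, in the spirit of recursive preconditioning [19]. The matrices $A_i+\lambda I$, $S_i+\lambda I$ and $\Sigma+\lambda I$ satisfy the same hypotheses, since Lemmas 2 and 3 use only agreement outside the rows and columns in $B_i$.

Start with $\lambda=\Lambda$ and $\Gamma=\Lambda I$. This reference is within a factor two of $\Sigma+\lambda I$. One update with $\varepsilon=1$ gives relative error at most $\frac14$. The result is then within a factor two of $\Sigma+\frac23\lambda I$, so we replace $\lambda$ by $\frac23\lambda$ and repeat. After an update with $\lambda\le1/(2\Lambda)$, the result is within a factor two of $\Sigma$. This takes $O(\log\Lambda)$ updates.

*Refinement.* Set $\lambda=0$ and iterate (12), starting from $\varepsilon=1$ and replacing $\varepsilon$ by $\theta(\eta+\varepsilon)$ each time. Since $\theta\le\frac14$ and $p\ge1/N$, the bound falls below $2\theta\eta$ after $O(\log N+|\log\eta|)$ updates. Each update has $O(DN^2)$ rounds. ∎

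**Proof of Theorem 3**

Put $r=\sqrt{D/n}\le1$ and
$$G_i=\Sigma^{-1/2}S_i\Sigma^{-1/2}-I=Z_iZ_i^\top/n-I,$$
where the $Z_i$ are independent standard Gaussian matrices. We intersect a fixed number of events, none of which involves the contamination. Constants are chosen so that their failure probabilities sum to at most $e^{-D}$.

*Step 1: initialization.* By (F3) and $N\le e^D$, there is $\eta=Cr\ge r$ such that
$$\max_i\|G_i\|\le\eta,\qquad\|\langle G_i\rangle\|\le\eta/\sqrt N.\tag{13}$$
Since $N\ge1/p\ge1/c$, the average $\bar S=\langle S_i\rangle$ has $|\bar S-\Sigma|_\Sigma\le r/8$. Thus $\bar S$ is $4\kappa$-interpolable and $|S_i-\bar S|_{\bar S}\le4\eta$. For small $c$, Theorem 2 with parameters $4\kappa,4\eta,2\Lambda$ provides $\Gamma$ with $|\Gamma-\Sigma|_\Sigma\le r/4$.

From now on fix $z=C_0\eta\sqrt\ell$, where $C_0\ge16$ is chosen in Step 5. The constants $C$ in Steps 2–4 do not depend on $C_0$. In Steps 2 and 3 the reference matrix is $\Sigma$ itself, and we whiten by $\Sigma$.

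*Step 2: envelopes without masks.* Let $\psi_\sigma(t)=z\sigma t/(z-\sigma t)$ on $[-\eta,\eta]$, extended continuously by constants outside. It is $4$-Lipschitz and bounded by $2\eta$. On the event (13), $\Phi^\sigma(S_i,\Sigma,\emptyset)=\psi_\sigma(G_i)$. By rotation invariance, $\mathbb E\psi_\sigma(G_i)$ is a multiple of $I$.

The function $s\mapsto\psi_\sigma(s^2-1)$ is Lipschitz with constant $8\sqrt{1+\eta}\le C$. Apply (F4) to it and to the matrix
$$\frac1{\sqrt n}\begin{pmatrix}0&Z_i\\Z_i^\top&0\end{pmatrix}.$$
The upper left block of the result is $\psi_\sigma(G_i)$. Hence, for unit $v$, the average $\langle v^\top\psi_\sigma(G_i)v\rangle$ is $C/\sqrt{nN}$-Lipschitz in $(Z_1,\dots,Z_N)$. By (F1) and (F2), $\langle\psi_\sigma(G_i)\rangle$ is within $Cr/\sqrt N$ of its mean in spectral norm.

The algorithm simulates $N$ standard Gaussian trials and takes $m_\sigma$ to be the normalized trace of the corresponding average. The same concentration bound applies to the simulation, so
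$$\|\langle\psi_\sigma(G_i)\rangle-m_\sigma I\|\le Cr/\sqrt N.\tag{14}$$
Since $|\psi_\sigma(t)-\sigma t|\le2\eta^2/z$ on $[-\eta,\eta]$, (13) and (14) also give
$$|m_\sigma|\le2\eta^2/z+Cr/\sqrt N.\tag{15}$$

*Step 3: the cost of masking.* Fix a sign and a unit vector $v$ in the net of (F1). Write
$$x_i:=v+\psi_\sigma(G_i)v/z=a_iv+b_i\omega_i,$$
where $\omega_i$ is a unit vector orthogonal to $v$ and $b_i\ge0$. Then $\|x_i\|\le2$ and $b_i\le2\eta/z\le\ell^{-1/2}$. By rotation invariance, the $\omega_i$ are independent and uniform on the unit sphere of $v^\perp$. If $b_i=0$, we draw $\omega_i$ uniformly.

Let $\zeta$ be a standard Gaussian vector in $v^\perp$. Jensen's inequality applied to its squared length, together with $\|H\|=1$, gives
$$\mathbb E\exp\Big(\tfrac{D-1}4\|(H\omega_i)_U\|^2\Big)\le\mathbb E\exp\Big(\tfrac14\|(H\zeta)_U\|^2\Big)\le2^{|U|/2}.$$
Apply Lemma 4 with $t=CD$ and use $1/N\le p\le q$. After a union bound over the net and the signs, every mask system of load at most $q$ satisfies
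$$\langle\|(H\omega_i)_U\|^2\rangle\le C\ell q.\tag{16}$$

On the event (13), $x_i$ is the unconstrained maximizer in (2). Moving from $x_i$ to $x$ lowers the objective by $(x-x_i)^\top(zI-\sigma G_i)(x-x_i)$. Taking $x=Q_Ux_i$ and using (6), we get
$$\begin{aligned}0&\le v^\top\big(\Phi^\sigma(S_i,\Sigma,\emptyset)-\Phi^\sigma(S_i,\Sigma,U)\big)v\\&\le2z\kappa\Big(8\|(Hv)_U\|^2+\frac2\ell\|(H\omega_i)_U\|^2+\frac{4|U|}D\Big).\end{aligned}$$
By (16), the average of the right side is at most $Cz\kappa q$. Combine this with (F1) and (14), and undo the whitening. Every mask system of load at most $q$ satisfies
$$\big|\langle\Phi^\sigma(S_i,\Sigma,U)\rangle-m_\sigma\Sigma\big|_\Sigma\le C\big(r/\sqrt N+z\kappa q\big).\tag{17}$$

*Step 4: changing the reference.* This step is deterministic, so it covers references that depend on the data. Let $|\Gamma-\Sigma|_\Sigma\le\varepsilon\le r/4$ and $\Delta=\Sigma-\Gamma$. Then $|S_i-\Gamma|_\Gamma\le4\eta\le z/4$.

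Let $\|v\|_\Sigma=1$ and $s=\|x-v\|_\Sigma$. Replacing the reference $\Sigma$ by $\Gamma$ adds
$$\sigma x^\top\Delta x+z(x-v)^\top\Delta(x-v)$$
to the objective in (2). This differs from $\sigma v^\top\Delta v$ by at most $\varepsilon(2s+(1+z)s^2)$. The change in the maximum lies between the values of the added term at the two maximizers. By (8), both maximizers satisfy
$$s\le C\big(\eta/z+\operatorname{dist}_\Sigma(v,U)\big)\le C.$$
Now average, using (7), $\eta/z\le1/C_0$ and $\eta^2/z\le C/C_0$:
$$\big|\langle\Phi^\sigma(S_i,\Gamma,U)-\Phi^\sigma(S_i,\Sigma,U)\rangle-\sigma\Delta\big|_\Sigma\le C\varepsilon\big(C_0^{-1}+\sqrt{\kappa q}\big)+Cz\kappa q.$$
Replacing $m_\sigma\Sigma$ by $m_\sigma\Gamma$ costs at most $|m_\sigma|\varepsilon$, which (15) controls. Together with (17), this proves stability at $(\Gamma,z)$ with
$$\delta=C\big(r/\sqrt N+z\kappa q\big)+C\varepsilon\big(C_0^{-1}+\sqrt{\kappa q}\big).$$

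*Step 5: iteration.* Recall that $\kappa q$ is a constant multiple of $\kappa^3p$. Choose first $C_0$ large and then $c$ small. Then $\delta\le z$ and $|m_\pm|\le z$, and Lemma 3 gives
$$|\Gamma'-\Sigma|_\Sigma\le\frac\varepsilon4+\xi,\qquad\xi:=Cr\big(N^{-1/2}+\kappa^3p\sqrt\ell\big)\le\frac r8.$$
Start with $\varepsilon=r/4$ and replace $\varepsilon$ by $\varepsilon/4+\xi$ after each update. The bound never exceeds $r/4$, and it falls below $2\xi$ after $O(\log N)$ updates. ∎

**Proof of Theorem 4**

We use Assouad's method. For $\theta\in\{0,1\}^{D-1}$ put
$$w_\theta=(1,a\theta),\qquad a=\min\Big\{\frac1{\sqrt D},\frac{p+N^{-1/2}}{2\sqrt n}\Big\}.$$
Generate class 1 as $X_i=w_\theta s_i^\top+Z_i$, with independent standard Gaussian $s_i$ and $Z_i$, and reveal all $s_i$ to the estimator. Given the $s_i$, the electrodes are independent. In trial $i$, the row belonging to $\theta_j$ has law $\mathcal N(a\theta_js_i,I_n)$. Two Gaussians with identity covariance have total variation distance at most half the distance between their means.

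If $p\le N^{-1/2}$, use no contamination. Changing one bit of $\theta$ changes the joint law by at most $a\sqrt{nN}/2\le\frac12$ in total variation.

If $p>N^{-1/2}$, treat each electrode with $\theta_j=1$ separately. In every trial, couple its row maximally with an $\mathcal N(0,I_n)$ row, independently given the $s_i$. The expected number of disagreements is at most $Na\sqrt n/2\le pN/2$. The adversary substitutes the coupled rows if there are at most $pN$ disagreements, and otherwise leaves the electrode unchanged. This is a $p$-contamination. By Markov's inequality, changing one bit again changes the joint law by at most $\frac12$.

In both cases, for uniform $\theta$, every estimate $\hat\theta$ has Hamming error $h$ with $\mathbb Eh\ge(D-1)/4$. Since $h\le D-1$, we get $\mathbb E\sqrt h\ge\sqrt{D-1}/4$.

All $w_\theta$ have first coordinate one and squared norm at most two. Therefore
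$$\sin\angle(w_\theta,w_{\theta'})\ge\tfrac12\|w_\theta-w_{\theta'}\|,\qquad\|w_\theta w_\theta^\top-w_{\theta'}w_{\theta'}^\top\|\ge\|w_\theta-w_{\theta'}\|.$$
Given $\hat w$, let $w_{\hat\theta}$ be a nearest candidate in the metric $\sin\angle$. The triangle inequality yields
$$\mathbb E\sin\angle(\hat w,w_\theta)\ge\frac a4\,\mathbb E\sqrt h\ge\frac{a\sqrt{D-1}}{16}.$$
For the covariance, use the nearest candidate in spectral norm and $\Sigma_1\preceq3I$. ∎

**Proof of Theorem 5**

Put $F(X,v)=\min\{\|X^\top v\|^2/n,6\}$. Let $u(t)=\mathbb E\min\{t\Xi,6\}$, where $n\Xi$ is chi-squared with $n$ degrees of freedom. For $0<t\le1$,
$$u'(t)\ge1-\mathbb E[\Xi\,\mathbf 1\{\Xi\ge6\}]\ge1-\mathbb E\Xi^2/6\ge\tfrac12.$$
Write $v^U$ for $v$ with its entries in $U$ set to zero. Call a covariance $\Sigma'$ and trials $X_i'$ *regular* if
$$\big|\langle F(X_i',v^{U_i})\rangle-u(v^\top\Sigma'v)\big|\le\varepsilon:=C\sqrt{D/n}\,\big(N^{-1/2}+\kappa p\sqrt\ell\big)$$
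for all $v$ in the net of (F1) and all masks $U_1,\dots,U_N$ of load at most $2p$.

The estimator looks for a regular pair, with $\kappa^{-1}I\preceq\Sigma'\preceq I$, of which the observations are a $p$-contamination. It returns $\Sigma'$, or $I$ if there is no such pair. The trials of two such pairs agree outside masks of load at most $2p$. Their covariances therefore differ by at most $4\varepsilon$ on the net, and by at most $8\kappa\varepsilon$ in relative norm. It remains to show that the true pair is regular with probability at least $1-e^{-D}$.

For empty masks, (F2) and a union bound give error $C\sqrt{D/(nN)}$ on the net, because $F(X,v)$ is $C/\sqrt n$-Lipschitz in $X^\top v$.

For the effect of a mask, fix $v$, $U$ and one trial $X$, and put $y=X^\top v$. Gaussian regression gives
$$X^\top(v-v^U)=ay+s\zeta,\qquad a=\frac{(v-v^U)^\top\Sigma v}{v^\top\Sigma v},\qquad0\le s\le\|v_U\|,$$
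where $\zeta\sim\mathcal N(0,I_n)$ is independent of $y$. Let $\zeta_1$ be its coordinate along $y$ and $\zeta_\perp$ the remaining component. Set
$$\chi(U)=\tfrac14\max\{\zeta_1^2,\|\zeta_\perp\|^2-2n\}$$
if $s>0$, and $\chi(U)=0$ otherwise. Then $\chi(\emptyset)=0$ and $\mathbb Ee^{\chi(U)}\le\sqrt2+(2/e)^{n/2}\le e$, so Lemma 4 applies. Moreover,
$$\|X^\top v^U\|^2=\big((1-a)\|y\|-s\zeta_1\big)^2+s^2\|\zeta_\perp\|^2.$$
The function $t\mapsto\min\{t^2,6\}$ is bounded, Lipschitz and constant for $|t|\ge\sqrt6$. Multiplying its argument by $1-a$ thus changes it by at most $C|a|$. Using also $\min\{1,t^2\}\le|t|$, we obtain
$$|F(X,v^U)-F(X,v)|\le C\Big(|a|+s^2+s\sqrt{\chi(U)/n}\Big).$$

For masks of load at most $2p$, we have $\langle s^2\rangle\le2p$ and
$$\langle|a|\rangle\le2\kappa p\sum_j|v_j(\Sigma v)_j|\le2\kappa p.$$
Lemma 4 with $t=CD$ gives $\langle\chi\rangle\le CpD\ell$, simultaneously on the net. By the Cauchy–Schwarz inequality, masking changes the average by at most $C(\kappa p+p\sqrt{D\ell/n})$. Since $n\le D$, the true pair is regular. ∎

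## References

[1] W. Samek, D. Blythe, K.-R. Müller, M. Kawanabe. Robust spatial filtering with beta divergence. *NIPS*, 2013.

[2] B. Blankertz, R. Tomioka, S. Lemm, M. Kawanabe, K.-R. Müller. Optimizing spatial filters for robust EEG single-trial analysis. *IEEE Signal Processing Magazine*, 2008.

[3] M. Jas, D. Engemann, Y. Bekhti, F. Raimondo, A. Gramfort. Autoreject: automated artifact rejection for MEG and EEG data. *NeuroImage*, 2017.

[4] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

[5] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[6] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. *ITCS*, 2018.

[7] A. Jain, A. Orlitsky. Optimal robust learning of discrete distributions from batches. *ICML*, 2020.

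[8] F. Alqallaf, S. Van Aelst, V. Yohai, R. Zamar. Propagation of outliers in multivariate data. *Annals of Statistics*, 2009.

[9] M. Hubert, J. Raymaekers, P. Rousseeuw. Cellwise outliers. arXiv:2604.14182, 2026.

[10] P.-L. Loh, X. L. Tan. High-dimensional robust precision matrix estimation: cellwise corruption under ε-contamination. *Electronic Journal of Statistics*, 2018.

[11] K. Lounici, G. Pacreau. Robust covariance estimation with missing values and cell-wise contamination. arXiv:2306.00752, 2023.

[12] J. Acharya, A. Jain, G. Kamath, A. T. Suresh, H. Zhang. Robust estimation for random graphs. *COLT*, 2022.

[13] S. Mohanty, P. Raghavendra, D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. *STOC*, 2024.

[14] M. Ivkov, T. Schramm. Easy, robust approximate message passing for planted spike models. arXiv:2606.00500, 2026.

[15] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

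[16] R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 1981.

[17] T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 2011.

[18] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] R. Bhatia. *Matrix Analysis*. Springer, 1997.
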